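# Sharp worst-case conditions for strong consistency of the Priestley–Chao estimator with martingale difference errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the Priestley–Chao estimator in the fixed design model $Y_{ni}=g(x_{ni})+\varepsilon_i$, with martingale difference errors, a continuous $g$ and a Hölder continuous kernel. Let $\rho_n$ bound the ratio of the largest design gap to the bandwidth. Under monotonicity and discretization conditions, we give two criteria for uniform strong consistency on interior intervals, with almost sure rates for the stochastic error. One criterion is for general errors and the other for stationary errors. Both involve only the marginal laws. For regular sequences and kernels with an integrable envelope, each is best possible for every symmetric integrable law: when it fails, the conclusion fails almost surely for some errors with that marginal law and some nearly equidistant design. In this worst-case sense, the exact consistency condition for errors bounded in $L^r$ is $\sum\rho_n^r(\log n)^{r-1}<\infty$ if $1<r\le2$, and $\sum\rho_n^{1+r/2}(\log n)^{r/2}<\infty$ if $r>2$.

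**Keywords:** regression function, martingale difference, uniform strong consistency, bandwidth

**MSC 2020:** 60F15, 60G42, 62G08

## 1 Introduction

A kernel estimate of a regression function averages the observations near a given point. For almost sure convergence, the number of observations averaged must grow at a speed that depends on the tails of the errors. With martingale difference errors it also depends on how strongly large errors cluster. Clustering is usually limited by a uniform bound on conditional moments, an assumption that excludes models with unbounded conditional volatility. In this paper, we determine what the marginal laws alone can guarantee.

### 1.1 Priestley–Chao estimate

Suppose that $Y_{n1},\dots,Y_{nn}$ are noisy observations of $g$ at nonrandom points, ordered as $0=x_{n0}\le x_{n1}\le\dots\le x_{nn}=1$. For a kernel $K$ and a bandwidth $h_n>0$, Priestley and Chao [1] proposed the estimate

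$$g_n(x)=\sum_{i=1}^n a_{ni}(x)Y_{ni},\qquad a_{ni}(x)=\frac{x_{ni}-x_{n,i-1}}{h_n}K\Big(\frac{x-x_{ni}}{h_n}\Big).\tag{1.1}$$

Put $\delta_n=\max_i(x_{ni}-x_{n,i-1})$. Consistency theorems for (1.1) require $\delta_n/h_n$ to tend to zero fast enough.

Strong convergence for independent errors goes back to Benedetti [2]. Yang and Wang [3] treated negatively associated errors, He [4] widely orthant dependent errors, and Zhang et al. [5] mixingales. Matsuoka and Torrent [6] recently obtained uniform rates for kernel averages of strongly mixing data on equidistant designs.

For martingale differences, the closest work is that of Chen [9], which extends Li [7] and Yin et al. [8]. It assumes that $\mathbb E(|\varepsilon_i|^r\mid\mathcal F_{i-1})$ is uniformly bounded for some $1<r<2$, and states pointwise and uniform strong consistency under the respective conditions

$$\delta_n/h_n=o\big(n^{-1/r}(\log n)^{1/r-1}\big),\qquad \delta_n/h_n=o\big(n^{-1/r}(\log n)^{-1-1/r}\big).\tag{1.2}$$

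It also covers exponential moments, with polynomial conditions on $\delta_n/h_n$. El Machkouri [10] gave uniform rates on equidistant grids for stationary fields, including martingale differences, with exponential moments or moments of order above two. Wang and Chan [11] gave uniform rates for kernel-weighted martingales with bounded conditional moments of order at least two. These papers provide sufficient conditions.

We give criteria that apply to any integrable marginal laws and use no conditional moments. Under the regularity conditions of Section 2, we prove that they are sharp, in the worst case over designs and dependence structures, for each symmetric law separately. As consequences, we strengthen Theorems 2.2–2.4 of [9]. We also show that Theorem 2.1 of [9] needs an additional hypothesis, such as identical distribution, and we strengthen it under that hypothesis.

The upper bounds use a variant of Delyon's exponential inequality [12]. The lower bounds use independent signs multiplied by a persistent volatility, as in the large deviation examples of Lesigne and Volný [13] and Fan et al. [14], together with Montgomery-Smith's grouping argument [15]. The additional step here is to prescribe the marginal law and to move the design points by half a grid step. For infinitely many $n$, the weights then align with the signs in a cluster of large errors.

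Section 2 contains the theorems, Section 3 the lemmas, and Section 4 the proofs of the theorems.

## 2 Main results

The model is

$$Y_{ni}=g(x_{ni})+\varepsilon_i,\qquad 1\le i\le n,\tag{2.1}$$

where $\{\varepsilon_i,\mathcal F_i,\ i\ge1\}$ is one integrable martingale difference sequence. We write $\log x=\ln\max\{x,e\}$ and $\mathbb E_{i-1}=\mathbb E(\cdot\mid\mathcal F_{i-1})$. The symbol $\mathrm I$ denotes an indicator, and $c,C$ denote positive constants that may change from line to line.

Let $\rho_n>0$ and $0<t_n\le1$. The sequence $t_n$ is the desired rate, and $t_n\equiv1$ corresponds to consistency. Put

$$w_n=\rho_n/t_n,\qquad v_n=\rho_n\log n/t_n^2 .$$

We use the following conditions.

(a) $g$ is continuous on $[0,1]$. The kernel $K$ is bounded, integrable and Lipschitz of some order $\beta\in(0,1]$, and $\int K=1$.

(b) $h_n\to0$ and
$$\omega_n:=\int_{-1/h_n}^{1/h_n}\ \sup_{|s|\le\delta_n/h_n}|K(u+s)-K(u)|\,du\to0 .$$

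(c) $\delta_n/h_n=O(\rho_n)$.

(d) $\rho_n$ and $v_n$ are eventually nonincreasing, and $v_n\to0$.

The standing assumptions of [9] imply (a) and (b), because $\omega_n\le Ch_n^{-1}(\delta_n/h_n)^\beta$. The next condition is needed only for the converse statements.

(e) $t_n$ is eventually nonincreasing, $n^\theta\rho_n$ is eventually nondecreasing for some $\theta\in(0,1)$, and $\int\sup_{|s|\le1}|K(u+s)|\,du<\infty$.

The criteria are expressed through the functions

$$\psi_{n,\eta}(y)=\min\{w_n|y|,\ w_n^2y^2\log n\}\ \mathrm I\{v_ny^2>\eta\},\qquad 0<\eta<1.\tag{2.2}$$

**Theorem 2.1.** *Let (a)–(d) hold. Suppose that either*

(i) $\displaystyle\sum_{n=1}^\infty\mathbb E\psi_{n,\eta}(\varepsilon_n)<\infty$ *for every $\eta\in(0,1)$, or*

(ii) *$\{\varepsilon_i\}$ is strictly stationary and* $\displaystyle\mathbb E\sup_{n\ge1}n\psi_{n,\eta}(\varepsilon_1)<\infty$ *for every $\eta\in(0,1)$.*

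*Then*

$$\sup_{x\in[0,1]}|g_n(x)-\mathbb Eg_n(x)|=o(t_n)\quad a.s.,\tag{2.3}$$

$$\sup_{x\in[\tau,1-\tau]}|g_n(x)-g(x)|\to0\quad a.s.,\qquad\forall\tau\in(0,1/2).\tag{2.4}$$

By a *nearly equidistant scheme* we mean a nonrandom design and bandwidths such that, for a constant $A\ge2$,

$$\Big|x_{ni}-\frac in\Big|\le\frac1{2n},\qquad \frac1{2n}\le x_{ni}-x_{n,i-1}\le\frac3{2n},\qquad h_n=\frac A{n\rho_n}.$$

Such a scheme has $\delta_n/h_n\le\rho_n$. Under (a), (d) and (e) it also satisfies (b), by dominated convergence.

**Theorem 2.2.** *Let (a), (d) and (e) hold, and let $X$ be any symmetric integrable random variable.*

(i) *If $\sum_n\mathbb E\psi_{n,\eta}(X)=\infty$ for some $\eta\in(0,1)$, then there are martingale differences $\varepsilon_i$, each distributed as $X$, and a nearly equidistant scheme such that*

$$\limsup_{n\to\infty}\ t_n^{-1}\sup_{x\in[1/4,3/4]}|g_n(x)-\mathbb Eg_n(x)|>0\quad a.s.\tag{2.5}$$

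(ii) *If $\mathbb E\sup_nn\psi_{n,\eta}(X)=\infty$ for some $\eta\in(0,1)$, then the same conclusion holds with $\{\varepsilon_i\}$ strictly stationary and ergodic.*

*If in addition $\rho_n=O(n^{-b})$ for some $b>0$, then in both cases (2.5) can be replaced by*

$$\limsup_{n\to\infty}\ t_n^{-1}|g_n(1/2)-\mathbb Eg_n(1/2)|>0\quad a.s.\tag{2.6}$$

**Remark 2.1.** For $t_n\equiv1$, (2.5) and (2.6) express inconsistency, since the bias tends to zero by Lemma 3.1. Necessity is meant over all designs allowed by (b) and (c). We do not claim it for each individual design or error sequence.

**Remark 2.2.** The two criteria differ. Take $t_n\equiv1$ and $\rho_n=(n\log n)^{-1/2}$. Then $\psi_{n,\eta}(y)=y^2/n$ for $y^2\le n/\log n<y^4/\eta^2$, and the other indices contribute $O(y^2)$ to either criterion. So the exact requirement is $\mathbb EX^2<\infty$ for stationary errors, and $\mathbb EX^2\log|X|<\infty$ for identically distributed errors.

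We now turn to moment assumptions. A condition on $\rho_n,t_n$ is called *sharp* for a class of martingale difference sequences if both of the following hold.

- Under (a)–(d), it implies (2.3) and (2.4) for every sequence in the class.
- Under (a), (d) and (e), if it fails, then (2.5) holds for some sequence in the class and some nearly equidistant scheme. If also $\rho_n=O(n^{-b})$ for some $b>0$, the same is true of (2.6).

**Theorem 2.3.** *Let $r>1$ and $\gamma>0$, and put*

$$\lambda_n=\begin{cases}\rho_n(\log n)^{1-1/r},&1<r\le2,\\ \rho_n^{1/2+1/r}(\log n)^{1/2},&r>2.\end{cases}$$

(i) *The condition $\sum_n(\lambda_n/t_n)^r<\infty$ is sharp for errors with $\sup_i\mathbb E|\varepsilon_i|^r<\infty$.*

(ii) *The condition $n^{1/r}\lambda_n=O(t_n)$ is sharp for strictly stationary errors with $\mathbb E|\varepsilon_1|^r<\infty$. If $r<2$, it is also sharp for identically distributed errors with this moment.*

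(iii) *The condition $\rho_n(\log n)^{1+2/\gamma}=o(t_n^2)$ is sharp for errors with $\sup_i\mathbb E\exp(|\varepsilon_i|^\gamma)<\infty$. Here the converse gives (2.6) without the restriction $\rho_n=O(n^{-b})$.*

For comparison, we also determine the threshold under the conditional hypothesis of [9]. Its sufficiency part follows the classical pattern of Pruitt [16] and Fuk and Nagaev [17] for independent variables.

**Theorem 2.4.** *Let $r>1$ and $t_n\equiv1$. The condition $\sum_n\rho_n^r<\infty$ is sharp for errors such that $\sup_i\mathbb E_{i-1}|\varepsilon_i|^r$ is a.s. bounded by a constant. If such errors are also identically distributed, then (a)–(d) and $\rho_n=O(n^{-1/r})$ imply (2.3) and (2.4).*

Thus, for $1<r\le2$, replacing conditional by unconditional moments costs exactly the factor $(\log n)^{r-1}$ in the series.

**Remark 2.3.** The proof of [9, Theorem 2.1] uses identical distribution in its display (4.10), although the statement does not assume it. Without a further assumption, the statement is false. Take $1<r<2$, $g=0$, the triangular kernel and $\rho_n=(n\log n)^{-1/r}$. Every nearly equidistant scheme then satisfies the first condition in (1.2). It also satisfies the standing assumptions of [9], since $\delta_n/h_n^2=O(n\rho_n^2)\to0$. But $\sum\rho_n^r=\infty$, so Theorem 2.4 gives inconsistency at $x=1/2$.

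For identically distributed errors, Theorem 2.3(ii) improves [9, Theorem 2.1] in three ways. The moment is unconditional, $o$ becomes $O$, and the convergence is uniform. If the conditional bound is retained, Theorem 2.4 removes the logarithm as well.

**Remark 2.4.** For $1<r<2$, Theorem 2.3(i) gives (2.4) under unconditional moments whenever

$$\delta_n/h_n=O\big(n^{-1/r}(\log n)^{-1}(\log\log n)^{-s}\big),\qquad s>1/r,$$

and this fails for $s=1/r$. Both hypotheses of [9, Theorem 2.2] are thereby weakened. Under $\sup_i\mathbb Ee^{|\varepsilon_i|}<\infty$, Theorem 2.3(iii) replaces the polynomial conditions of [9, Theorems 2.3 and 2.4] by $\delta_n/h_n=o((\log n)^{-3})$.

**Remark 2.5.** Let the errors be stationary with a moment of order $r>2$. Let $\delta_n=O(1/n)$ and $h_n=n^{-s}$ with $0<s<r/(r+2)$. Under (a) and (b), Theorem 2.3(ii) gives (2.3) with $t_n=n^{s/r}(\log n/(nh_n))^{1/2}$ for large $n$. For the related ratio estimator in dimension one, [10, Theorem 1] has, up to logarithms, the larger factor $n^{(3+5s)/(2r+2)}$ in place of $n^{s/r}$. For stationary errors on an equidistant grid, the upper rate in Theorem 2.3(iii) is essentially that of [10].

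## 3 Auxiliary results

Write $S_n(x)=g_n(x)-\mathbb Eg_n(x)=\sum_{i\le n}a_{ni}(x)\varepsilon_i$. Fix $n_0\ge3$ so that, for $n\ge n_0$, we have $v_n\le1$ and all the assumed monotonicity properties. Then $\rho_n\log n\le1$ and $w_n\le1$ for $n\ge n_0$. Since $\psi_{n,\eta}(y)\le w_n|y|$, the indices $n<n_0$ affect none of the criteria.

The first lemma is a standard discretization; compare [3].

**Lemma 3.1.** *Under (a)–(d), $\mathbb Eg_n\to g$ uniformly on each $[\tau,1-\tau]$. Let $q=\lceil1+2/\beta\rceil$ and $G_n=\{jn^{-q}:1\le j\le n^q\}$. There is $B\ge1$ such that, for large $n$ and all $x\in[0,1]$,*

$$\max_i|a_{ni}(x)|\le B\rho_n,\qquad\sum_{i=1}^n|a_{ni}(x)|\le B,\tag{3.1}$$

$$|S_n(x)|\le\max_{x'\in G_n}|S_n(x')|+B\rho_nn^{-2}\sum_{i=1}^n|\varepsilon_i|.\tag{3.2}$$

**Proof.** Let $\pi(s)=x_{ni}$ for $s\in(x_{n,i-1},x_{ni}]$. A change of variables gives

$$\frac1{h_n}\int_0^1\Big|K\Big(\frac{x-\pi(s)}{h_n}\Big)-K\Big(\frac{x-s}{h_n}\Big)\Big|\,ds\le\omega_n .$$

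Hence $\sum_i|a_{ni}(x)|\le\|K\|_1+\omega_n$, which with (c) proves (3.1). Also, $\mathbb Eg_n(x)$ differs from $h_n^{-1}\int_0^1K((x-s)/h_n)g(s)\,ds$ by at most

$$\omega_n\|g\|_\infty+\|K\|_1\sup_{|s-s'|\le\delta_n}|g(s)-g(s')|\to0 .$$

That integral tends to $g(x)$ uniformly on $[\tau,1-\tau]$, because $g$ is uniformly continuous, $K$ is integrable and $\int K=1$.

Finally, $h_n\ge\delta_n\ge1/n$ for large $n$. Thus $|a_{ni}(x)-a_{ni}(x')|\le C\rho_n(n|x-x'|)^\beta$, which gives (3.2). □

**Lemma 3.2.** *Assume (d), fix $\eta\in(0,1)$, and write $\psi_n=\psi_{n,\eta}$ and $\bar\psi_n=\min\{1,\psi_n\}$. The following hold for $n\ge n_0$.*

(i) *For each $y$, $\psi_n(y)$ is at most $|y|$, is nonincreasing in $n$, and vanishes for large $n$.*

(ii) *If $w_n|y|\ge1$, then $\psi_n(y)=w_n|y|$.*

(iii) *If $\psi_n(y)>0$, then $\psi_n(y)\ge\eta\rho_n$.*

(iv) *Assume also (e). For $n_0\le m\le n$, the ratios $\rho_n/\rho_m$, $w_n/w_m$ and $v_n/v_m$ lie in $[(m/n)^\theta,1]$. Moreover, for all $y$,*

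$$\sum_{n\ge n_0}\psi_n(y)\le C\sum_{n\ge n_0}\bar\psi_n(y),\qquad\sup_{n\ge n_0}n\psi_n(y)\le2\sup_{n\ge n_0}n\bar\psi_n(y).\tag{3.3}$$

**Proof.** Since $w_n^2\log n=\rho_nv_n$, both $w_n^2\log n$ and $w_n$ decrease to zero. This gives (i). If $w_n|y|\ge1$, then $v_ny^2\ge\log n/\rho_n>\eta$, which gives (ii). If $v_ny^2>\eta$, then $w_n^2y^2\log n>\eta\rho_n$ and $w_n|y|>(\eta\rho_n/\log n)^{1/2}\ge\eta\rho_n$. This gives (iii).

The bounds on the ratios follow from (d) and (e). If $w_{n_0}|y|<1$, then (3.3) is trivial. Otherwise let $N$ be the last index with $w_N|y|\ge1$. Then $w_N|y|\le2$. For $n>N$ we have $\psi_n(y)=\bar\psi_n(y)$. For $n_0\le n\le N$ we have $\bar\psi_n(y)=1$ and $\psi_n(y)\le2(N/n)^\theta$. Now (3.3) follows from $n(N/n)^\theta\le N$ and $\sum_{n\le N}(N/n)^\theta\le N/(1-\theta)\le C(N-n_0+1)$. □

Put $H(s)=\min\{|s|,s^2\}$. This function is nondecreasing in $|s|$, and $H(Ms)\le M^2H(s)$ for $M\ge1$. The next lemma adapts the quadratic argument of [12] to variables that are only integrable.

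**Lemma 3.3.** *For martingale differences $\xi_1,\dots,\xi_n$ and $z>0$,*

$$\mathbb P\Big\{\sum_{i=1}^n\xi_i>z+\sum_{i=1}^n\big(H(\xi_i)+\mathbb E_{i-1}H(\xi_i)\big)\Big\}\le e^{-z}.$$

**Proof.** We have $e^{s-H(s)}\le1+s+H(s)$ for all real $s$. For $|s|\le1$ this follows from $e^s\le1+s+s^2$. For $|s|>1$ the left side is at most $1$ and the right side is at least $1$. Hence $\mathbb E_{i-1}e^{\xi_i-H(\xi_i)}\le\exp(\mathbb E_{i-1}H(\xi_i))$. Successive conditioning gives

$$\mathbb E\exp\sum_{i=1}^n\big(\xi_i-H(\xi_i)-\mathbb E_{i-1}H(\xi_i)\big)\le1,$$

and Markov's inequality finishes the proof. □

A *sign* means a random variable uniform on $\{-1,1\}$. The following bound is a simple case of the argument in [15].

**Lemma 3.4.** *Let $\chi_j$ be independent signs. Let $c_j$ be finitely many real numbers, at least $l$ of which satisfy $|c_j|\ge c_*>0$. For every real $R$ and every integer $1\le s\le l$,*

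$$\mathbb P\Big\{\Big|R+\sum_jc_j\chi_j\Big|\ge c_*\sqrt{ls/8}\Big\}\ge e^{-3s}.$$

**Proof.** From those $l$ indices form $s$ disjoint groups of size $\lfloor l/s\rfloor\ge l/(2s)$. The sum $T$ over a group is symmetric and satisfies $\mathbb ET^4\le3(\mathbb ET^2)^2$. The Paley–Zygmund inequality gives

$$\mathbb P\{T\ge\tfrac12(\mathbb ET^2)^{1/2}\}\ge3/32>e^{-3}.$$

So the total over all groups is at least $c_*\sqrt{ls/8}$ with probability at least $e^{-3s}$, and the same holds for its negative. Condition on the signs outside the groups, and use the direction that agrees with the rest of the sum, including $R$. □

In the next two lemmas we assume (a), (d) and (e), and fix $\eta\in(0,1)$. Given nonnegative numbers $\sigma_1,\sigma_2,\dots$, call an index $m\ge n_0$ *critical* if, for some integer $k\ge1$,

$$\sigma_m=\sigma_{m+1}=\dots=\sigma_{m+k-1}\quad\text{and}\quad k\,\psi_{m,\eta}(\sigma_m)\ge1.\tag{3.4}$$

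Let $\mathcal M$ be the set of critical indices.

**Lemma 3.5.** *Let $\sigma_i\ge0$ be integrable random variables for which $\mathcal M$ is a.s. infinite. Let $\varepsilon_i=\sigma_i\zeta_i$, where the $\zeta_i$ are independent signs, independent of $\{\sigma_i\}$. Then $\{\varepsilon_i\}$ is a martingale difference sequence, and (2.5) holds for some nearly equidistant scheme.*

*Suppose also that, for some $b>0$, either $\rho_n=O(n^{-b})$ or $\sum_{m\in\mathcal M}m^{-b}=\infty$ a.s. Then the scheme can be chosen so that (2.6) holds.*

**Proof.** The martingale property holds with $\mathcal F_i$ generated by all the $\sigma_j$ and by $\zeta_1,\dots,\zeta_i$.

*Step 1: runs with many sign changes.* For $m\in\mathcal M$ let $k_m$ be the least $k$ in (3.4). By Lemma 3.2(iii),

$$k_m\le2/(\eta\rho_m)=O(m^\theta).\tag{3.5}$$

Consider the disjoint pairs $\{i,i+1\}$ with $i$ even. Call a pair *opposite* if $\zeta_i\ne\zeta_{i+1}$. Let $\mathcal M'$ consist of those $m\in\mathcal M$ for which at least half of the pairs meeting $\{m,\dots,m+k_m-1\}$ are opposite. Given $\{\sigma_i\}$, each $m\in\mathcal M$ belongs to $\mathcal M'$ with probability at least $1/2$.

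For each $b\ge0$, almost surely,

$$\sum_{m\in\mathcal M}m^{-b}=\infty\quad\Longrightarrow\quad\sum_{m\in\mathcal M'}m^{-b}=\infty.\tag{3.6}$$

To see this, condition on a sequence $\{\sigma_i\}$ for which the first series diverges. Convergence of the second is a tail event of $\{\zeta_i\}$. If it had positive probability, it would have probability one, and the second series would be bounded on an event $E$ of probability at least $3/4$. But its integral over $E$ is at least $\frac14\sum_{m\in\mathcal M}m^{-b}=\infty$. This proves (3.6). In particular, $\mathcal M'$ is a.s. infinite.

*Step 2: a random design.* Choose $u_0\in\mathbb R$ and $d,\kappa>0$ with $\kappa\le K\le2\kappa$ on $[u_0-d,u_0+d]$. Put $A=\max\{2,6/(\eta d)\}$ and $h_n=A/(n\rho_n)$. Let $\chi_{ni}$ be independent signs, independent of everything above. Set

$$x_{ni}=\frac{i+\chi_{ni}/2}{n}\quad\text{for even } i \text{ with } 0<i<n,\qquad x_{ni}=\frac in\quad\text{otherwise}.$$

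Every realization is a nearly equidistant scheme.

Fix $\{\sigma_i,\zeta_i\}$, and let $\mathbb P_\chi$ denote probability over the design. We claim that for each $b>0$ there is a nonrandom $c_b>0$ such that

$$\mathbb P_\chi\{|S_n(x)|\ge c_bt_n\}\ge e^{-3}n^{-b}\tag{3.7}$$

whenever $m\in\mathcal M'$ is large and

$$\frac{3m}2\le n\le3m,\qquad\Big|\frac{x-m/n}{h_n}-u_0\Big|\le\frac d2 .\tag{3.8}$$

The sign $\chi_{ni}$ affects only the terms $i$ and $i+1$ of $S_n(x)$, and these terms involve no other design sign. Therefore $S_n(x)=R+\sum_ic_i\chi_{ni}$, where $R$ does not depend on the design signs and

$$c_i=\frac{\rho_n}A\Big\{\Big(\frac34K_{i+1/2}-\frac14K_{i-1/2}\Big)\varepsilon_i-\frac12K_{i+1}\varepsilon_{i+1}\Big\},\qquad K_z:=K\Big(\frac{x-z/n}{h_n}\Big).$$

Let $\{i,i+1\}$ be an opposite pair meeting $\{m,\dots,m+k_m-1\}$. By (3.5), $0<i<n$ for large $m$. The three numbers $i\pm1/2$ and $i+1$ are within $k_m+1\le3/(\eta\rho_n)\le nh_nd/2$ of $m$. By (3.8), the three kernel values in $c_i$ lie in $[\kappa,2\kappa]$. Since $\varepsilon_i\varepsilon_{i+1}\le0$, it follows that

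$$|c_i|\ge\frac{\kappa\rho_n}{4A}(\sigma_i+\sigma_{i+1})\ge\frac{\kappa\rho_n\sigma_m}{4A}.$$

There are $l\ge k_m/4$ such pairs. Apply Lemma 3.4 with $s=\min\{l,\lceil(b/3)\log n\rceil\}$. With probability at least $e^{-3}n^{-b}$,

$$|S_n(x)|/t_n\ge c\min\big\{k_mw_n\sigma_m,\ (k_mw_n^2\sigma_m^2\log n)^{1/2}\big\}.$$

Since $w_n\ge w_m/3$ and $\log n\ge\log m$, (3.4) shows that this minimum is at least $1/3$. This proves (3.7).

*Step 3: the uniform statement.* For large $m\in\mathcal M'$ and $2m\le n\le3m$, the point $x=m/n+u_0h_n$ lies in $[1/4,3/4]$ and satisfies (3.8). Take $b=1/2$ in (3.7). The $\mathbb P_\chi$-probabilities of the events $\{\sup_{[1/4,3/4]}|S_n|\ge c_{1/2}t_n\}$ then have infinite sum. These events are independent under $\mathbb P_\chi$, because they depend on different rows of design signs. Hence infinitely many of them occur almost surely. By Fubini's theorem, almost every realization of the design gives (2.5).

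*Step 4: the pointwise statement.* For large $m\in\mathcal M'$ let

$$J_m=\{n\in\mathbb N:\ |n-2m-2Au_0/\rho_{2m}|\le1/\rho_{2m}\}.$$

This set has at least $1/\rho_{2m}$ elements. By (e) and Lemma 3.2(iv), $n/(2m)\to1$ and $\rho_n/\rho_{2m}\to1$ uniformly for $n\in J_m$. Moreover,

$$\frac{1/2-m/n}{h_n}=\frac{\rho_n(n-2m)}{2A},\qquad\frac1{2A}\le\frac d{12}.$$

So (3.8) holds with $x=1/2$ for all $n\in J_m$, once $m$ is large. Let $J$ be the union of these sets. By the argument of Step 3, it suffices to prove that $\sum_{n\in J}n^{-b}=\infty$.

If $\rho_n=O(n^{-b})$, each $J_m$ contributes at least a fixed positive amount to this sum, and infinitely many of the $J_m$ are disjoint.

In the other case, note that each $n$ belongs to at most $C/\rho_n$ of the sets $J_m$. Summing over large $m\in\mathcal M'$, we obtain

$$\sum_mm^{-b}\le C\sum_m\sum_{n\in J_m}\rho_nn^{-b}\le C\sum_{n\in J}n^{-b}.$$

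The left side is infinite by (3.6). □

**Lemma 3.6.** *Let $\mu_j$, $j\ge0$, be probability laws on $[0,\infty)$ such that*

$$\sum_j2^j\int\bar\psi_{2^{j+1}}\,d\mu_j=\infty.$$

*Then there is a sequence $\{\sigma_i\}$ such that $\sigma_i$ has law $\mu_j$ for $2^j\le i<2^{j+1}$, and $\mathcal M$ is a.s. infinite.*

**Proof.** We construct the blocks $\{N,\dots,2N-1\}$, $N=2^j$, independently. In finitely many initial blocks, use independent variables with the prescribed laws.

For large $N$ put $f=\bar\psi_{2N}$. When $f(y)>0$, let $k(y)$ be the power of two with $1\le k(y)f(y)<2$. By Lemma 3.2(iii), $k(y)=O(N^\theta)$ uniformly in $y$, so $k(y)$ divides $N$. Define

$$\nu_j(dy)=\frac N{k(y)}\,\mathrm I\{f(y)>0\}\,\mu_j(dy).$$

Its total mass $D_j$ is finite and at least $\frac N2\int f\,d\mu_j$.

With probability $\min\{1,D_j\}$, place one run in the block as follows. Draw $y$ from $\nu_j/D_j$, and divide the block into $N/k(y)$ intervals of length $k(y)$. Choose one of them uniformly and set $\sigma_i=y$ on it.

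A given index receives a value in this way with subprobability law

$$\mu_j'(dy)=\frac{\mathrm I\{f(y)>0\}}{\max\{1,D_j\}}\,\mu_j(dy)\le\mu_j(dy).$$

Give the unassigned indices independent values drawn from the normalization of $\mu_j-\mu_j'$. (If this measure is zero, there are a.s. no such indices.) Each $\sigma_i$ in the block now has law $\mu_j$.

By Lemma 3.2(i), the first index of a placed run is critical. Since $\sum_j\min\{1,D_j\}=\infty$, infinitely many runs are placed almost surely. □

## 4 Proof of main results

By Lemma 3.1 and $t_n\le1$, (2.4) follows from (2.3). So in the sufficiency parts we need only prove (2.3).

**Proof of Theorem 2.1.** Fix an integer $M\ge2$. Put $\eta=M^{-2}$, $\psi_n=\psi_{n,\eta}$ and

$$Z_n=\sum_{i=1}^n\big\{\psi_n(\varepsilon_i)+\mathbb E_{i-1}\psi_n(\varepsilon_i)\big\}.$$

We first show that

$$Z_n\to0\quad\text{a.s.}\tag{4.1}$$

In case (i), each fixed summand tends to zero a.s., by Lemma 3.2(i) and conditional dominated convergence. For $n_0\le i\le n$, the $i$th summand is at most $\psi_i(\varepsilon_i)+\mathbb E_{i-1}\psi_i(\varepsilon_i)$. These bounds are a.s. summable, since their expectations are summable. Dominated convergence for series gives (4.1).

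In case (ii), note that (2.3) depends only on the law of the errors. We may therefore pass to the two-sided stationary extension, with $\mathcal F_i$ generated by $\{\varepsilon_j:j\le i\}$. The conditional mean of $\varepsilon_i$ given any finite past is zero. By martingale convergence, the extension is again a martingale difference sequence.

Put $\Psi_m(y)=\sup_{n\ge m}n\psi_n(y)$. For $n\ge m$,

$$Z_n\le\frac1n\sum_{i=1}^n\big\{\Psi_m(\varepsilon_i)+\mathbb E_{i-1}\Psi_m(\varepsilon_i)\big\}.$$

The summands are stationary and integrable. Birkhoff's theorem gives $\mathbb E\limsup_nZ_n\le2\mathbb E\Psi_m(\varepsilon_1)$. Since $\Psi_m\downarrow0$ pointwise, (4.1) follows on letting $m\to\infty$.

Next, for large $n$, all $x\in[0,1]$ and all real $y$,

$$H\big(Mt_n^{-1}a_{ni}(x)\,y\log n\big)\le M^2\log n\,\big\{B\eta|a_{ni}(x)|+B^2\psi_n(y)\big\}.\tag{4.2}$$

If $v_ny^2\le\eta$, this follows from $H(s)\le s^2$ and $a_{ni}^2(x)\le B\rho_n|a_{ni}(x)|$. Otherwise, the left side is at most

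$$H(MBw_ny\log n)\le M^2B^2H(w_ny\log n)=M^2B^2\psi_n(y)\log n.$$

Apply Lemma 3.3 to $\xi_i=\pm Mt_n^{-1}a_{ni}(x)\varepsilon_i\log n$ with $z=(q+2)\log n$. By (4.2) and (3.1),

$$\mathbb P\Big\{\frac{|S_n(x)|}{t_n}>\frac{q+2}M+MB^2(2\eta+Z_n)\Big\}\le2n^{-q-2}.$$

The grid $G_n$ has $n^q$ points. The Borel–Cantelli lemma and (4.1) therefore give

$$\limsup_{n\to\infty}\ t_n^{-1}\max_{x\in G_n}|S_n(x)|\le\frac{q+2+2B^2}M\quad\text{a.s.}$$

By Lemma 3.2(ii), $w_n|y|\le1+\psi_n(y)$. Thus the last term of (3.2), divided by $t_n$, is at most $Bn^{-2}(n+Z_n)$, which tends to zero a.s. Letting $M\to\infty$ proves (2.3). □

**Proof of Theorem 2.2.** Let $\mu$ be the law of $|X|$. By Lemma 3.5, it suffices to construct variables $\sigma_i$ of law $\mu$ for which $\mathcal M$ is a.s. infinite. Since $X$ is symmetric, $\sigma_i\zeta_i$ then has the law of $X$.

(i) By (3.3), $\sum_n\int\bar\psi_n\,d\mu=\infty$. The terms are eventually nonincreasing, so Cauchy condensation shows that Lemma 3.6 applies with $\mu_j=\mu$.

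(ii) For each $y$, only finitely many of the numbers $\bar\psi_n(y)$, $n\ge n_0$, are nonzero. If all vanish, put $N(y)=0$ and $k(y)=1$. Otherwise let $N(y)$ be the first maximizer of $n\bar\psi_n(y)$ over $n\ge n_0$, and put $k(y)=\lceil1/\bar\psi_{N(y)}(y)\rceil$. Define

$$\ell=\Big(\int\frac{d\mu}{k}\Big)^{-1},\qquad\nu(dy)=\frac{\ell}{k(y)}\,\mu(dy).$$

Then $\nu$ is a probability law with $\int k\,d\nu=\ell<\infty$. By (3.3),

$$\int N\,d\nu\ge\frac\ell2\int\sup_{n\ge n_0}n\bar\psi_n\,d\mu=\infty.\tag{4.3}$$

We take i.i.d. values $V=(V_j)_{j\in\mathbb Z}$ of law $\nu$, repeat each $V_j$ exactly $k(V_j)$ times, and make the result stationary. Precisely, equip $\{(V,l):0\le l<k(V_0)\}$ with $\ell^{-1}$ times the product of $\nu^{\mathbb Z}$ and counting measure. Let $T$ increase $l$ by one if $l+1<k(V_0)$. Otherwise let $T$ shift $V$ to $(V_{j+1})_j$ and reset $l$ to $0$. This is a tower of integrable height over a Bernoulli shift, so $T$ is measure preserving and ergodic [18].

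Let $\sigma_i=V_0\circ T^i$. This sequence is stationary and ergodic, with marginal law $\ell^{-1}k\,d\nu=d\mu$. The product of an ergodic system and a Bernoulli shift is ergodic [18]. Hence $\{\sigma_i\zeta_i\}$ is also stationary and ergodic.

Under the tower measure, $V_1,V_2,\dots$ are still i.i.d. with law $\nu$. Let $m_j$ be the index at which the run of $V_j$ starts. The strong law gives $m_j/j\to\ell$ a.s. By (4.3) and the second Borel–Cantelli lemma, $N(V_j)>2\ell j$ infinitely often a.s. For all large such $j$ we have $n_0\le m_j\le N(V_j)$, and hence

$$k(V_j)\psi_{m_j}(V_j)\ge k(V_j)\psi_{N(V_j)}(V_j)\ge1.$$

So these $m_j$ are critical. □

**Proof of Theorem 2.3.** Put $u_n=(\lambda_n/t_n)^r$. Then

$$u_n=w_n^{2-r}(\rho_nv_n)^{r-1}\quad(r\le2),\qquad u_n=\rho_nv_n^{r/2}\quad(r>2),$$

so $u_n$ is nonincreasing for $n\ge n_0$. We have

$$\psi_{n,\eta}(y)\le C_\eta u_n|y|^r.\tag{4.4}$$

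For $r\le2$, use $\psi_{n,\eta}(y)\le H(w_ny\log n)/\log n$ and $H(s)\le|s|^r$. For $r>2$, use $\psi_{n,\eta}(y)\le\rho_nv_ny^2(v_ny^2/\eta)^{r/2-1}$.

This bound is attained up to a constant. Put $y_n=1/(w_n\log n)$ if $r\le2$, and $y_n=v_n^{-1/2}$ if $r>2$. For $n\ge n_0$ we have $y_n\ge1$, $v_ny_n^2\ge1$ and

$$\psi_{n,1/2}(y_n)=u_ny_n^r\le1.\tag{4.5}$$

The common value in (4.5) is $1/\log n$ if $r\le2$, and $\rho_n$ if $r>2$.

(i) Sufficiency follows from (4.4) and Theorem 2.1(i). Conversely, suppose that $\sum u_n=\infty$. For large $j$, let $\mu_j$ put mass $y^{-r}$ at $y=y_{2^{j+1}}$ and the remaining mass at $0$. For the other $j$, let $\mu_j$ be concentrated at $0$. All these laws have $r$th moment at most $1$. By (4.5) and condensation, Lemma 3.6 applies with $\eta=1/2$. Lemma 3.5 then gives the converse.

(ii) For stationary errors, sufficiency follows from (4.4) and Theorem 2.1(ii).

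Now let $r<2$ and $u_n=O(1/n)$. With $z_n=(n/\log n)^{1/r}$, we have $w_n\log n\le C/z_n$. Thus, for $y\ne0$,

$$\psi_{n,\eta}(y)\le\frac{CH(y/z_n)}{\log n}=\frac{C|y|^r}n\min\Big\{\Big(\frac{z_n}{|y|}\Big)^{r-1},\Big(\frac{|y|}{z_n}\Big)^{2-r}\Big\}.$$

Since $z_{2n}/z_n\to2^{1/r}$, the sum over dyadic blocks is dominated by two geometric series. Hence $\sum_n\psi_{n,\eta}(y)\le C|y|^r$, and Theorem 2.1(i) covers identically distributed errors.

Conversely, suppose that $nu_n$ is unbounded. Choose $n_j\ge n_0$ with $n_ju_{n_j}\ge2^j$ for $j\ge1$. Let $X$ be symmetric, with the law of $|X|$ obtained by placing mass $2^{-j}y_{n_j}^{-r}$ at $y_{n_j}$ for each $j$ and the remaining mass at $0$. Then $\mathbb E|X|^r=1$, while (4.5) gives

$$\mathbb E\sup_nn\psi_{n,1/2}(X)\ge\sum_j2^{-j}n_ju_{n_j}=\infty.$$

Theorem 2.2(ii) provides the required sequence, which belongs to both classes.

(iii) The condition says that $v_n(\log n)^{2/\gamma}\to0$. If it holds, then for large $n$ the inequality $v_ny^2>\eta$ forces $|y|^\gamma>4\log n$. In that case

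$$\psi_{n,\eta}(y)\le|y|\le Ce^{|y|^\gamma/2}\le Cn^{-2}e^{|y|^\gamma}.$$

So Theorem 2.1(i) applies.

Suppose that the condition fails, and fix $b\in(\theta,1)$. For $N=2^j$, divide $\{N,\dots,2N-1\}$ into $P_j=2^{\lfloor(1-b)j\rfloor}$ intervals of equal length. This length is at least $N^b$. Choose one interval uniformly. Put $\sigma_i=(\ln P_j)^{1/\gamma}$ on it and $\sigma_i=0$ on the rest of the block. Then $\mathbb E\exp(\sigma_i^\gamma)\le2$.

By Lemma 3.2(iv), there is $\eta\in(0,1)$ such that $v_{2N}(\ln P_j)^{2/\gamma}>\eta$ for infinitely many $j$. For large such $j$, every index in the first half of the chosen interval is critical. This follows from Lemma 3.2(iii) and $1/\rho_{2N}=O(N^\theta)=o(N^b)$. Each of these blocks contributes at least $2^{-b-1}$ to $\sum_{m\in\mathcal M}m^{-b}$. The series diverges, and Lemma 3.5 gives (2.6). □

**Proof of Theorem 2.4.** Under either sufficient condition, we have $\rho_n=O(n^{-1/r})$ and $\sum_i\mathbb P\{\rho_i|\varepsilon_i|>s\}<\infty$ for every $s>0$. Since $\rho_n$ eventually decreases to zero,

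$$\rho_n\max_{i\le n}|\varepsilon_i|\to0\quad\text{a.s.}\tag{4.6}$$

In particular, the last term of (3.2) tends to zero.

Put $p=\min\{r,2\}$ and $z=(p-1)/(2r)$. By (3.1),

$$\sum_{i=1}^n|a_{ni}(x)|^p\le C\rho_n^{p-1}\le Cn^{-2z}.$$

Fix $M\ge1$, and for either choice of sign let

$$\xi_i=\min\{\pm Ma_{ni}(x)\varepsilon_i\log n,\ z\log n\}.$$

Then $\mathbb E_{i-1}\xi_i\le0$. The inequality $e^s\le1+s+|s|^pe^{\max\{s,0\}}$ and the conditional moment bound give

$$\mathbb E_{i-1}e^{\xi_i}\le\exp\{Cn^z(M\log n)^p|a_{ni}(x)|^p\}.$$

Hence $\mathbb E\exp(\sum_i\xi_i)\le2$ for large $n$, uniformly in $x$, and

$$\mathbb P\Big\{\sum_{i=1}^n\xi_i>(q+2)\log n\Big\}\le2n^{-q-2}.$$

By (4.6) and (3.1), almost surely the truncation has no effect for large $n$, simultaneously for all $i\le n$ and all $x$. The Borel–Cantelli lemma gives $\limsup_n\max_{G_n}|S_n|\le(q+2)/M$ a.s. Letting $M\to\infty$ proves (2.3).

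Conversely, suppose that $\sum\rho_n^r=\infty$. For $i\ge n_0$, take independent $\sigma_i$ equal to $1/\rho_i$ with probability $\rho_i^r$ and to $0$ otherwise. Put $\sigma_i=0$ for $i<n_0$. The errors $\varepsilon_i=\sigma_i\zeta_i$ are independent, so $\mathbb E_{i-1}|\varepsilon_i|^r\le1$ in their natural filtration. Almost surely $\sigma_i=1/\rho_i$ infinitely often. By Lemma 3.2(ii), each such index is critical with $k=1$. Lemma 3.5 completes the proof. □
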